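# Ignorable but Intractable: The Cost of Meta-Learning from Adaptively Collected Data

Claude

*Autonomous unpublished manuscript*

## Abstract

*Meta-learned priors* are often fitted to data that an optimizer or experimenter collected adaptively. The marginal likelihood does not depend on how the inputs were chosen, and neither does its statistical guarantee. We show that the *computational* cost does, and we determine how.

For a well-specified Gaussian prior in dimension $d$ and tasks collected in $r$ adaptive rounds, meta-learning takes time $d^{\Theta(2^r)}$, although $\tilde O(d^2)$ tasks always suffice statistically. The upper bound is a new algorithm. The lower bound holds for all meta-learners under the standard conjecture on noisy random XOR. With logarithmically many rounds, the problem is as hard as learning parity with noise. With two rounds, prediction is easy but *returning a prior* is NP-hard.

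Under the same XOR conjecture, we also prove that a single *multivariate Gaussian cannot be learned in polynomial time from data missing at random*. This is the textbook application of the EM algorithm.

## 1. Introduction

*Meta-learning* uses earlier tasks to choose the inductive bias for a new one. The PAC-optimal hyper-posterior (PACOH) of Rothfuss et al. (2021) does this by weighting priors according to their marginal likelihood. A main motivation is *sequential decision making*, where earlier tasks are usually the logs of earlier runs. Their laser-tuning tasks are such logs, and they keep only the beginning of each one to limit the dependence between data points.

Classical theory suggests that this dependence is harmless. When inputs are chosen from labels already seen, the selection rule cancels from every likelihood ratio. It is *ignorable* in the sense of Rubin (1976). The same principle justifies likelihood inference with data missing at random. But the hyper-posterior must also be computed, and ignorability says nothing about that. We therefore ask whether a *correctly specified* Gaussian process (GP) prior can be learned *efficiently* from adaptively collected tasks.

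In general it cannot. Each round of adaptivity doubles the degree of the polynomials through which the data depend on the unknown covariance. We turn this observation into an algorithm and a lower bound whose exponents agree up to a constant factor.

| Data collection within a task | Computational cost |
|---|---|
| One round (passive) | Polynomial, even for returning a prior |
| Two rounds | Polynomial for prediction, NP-hard for returning a prior |
| $r$ rounds, $r$ fixed | $d^{\Theta(2^r)}$ |
| $\log_2 d$ rounds | As hard as learning parity with noise |
| Coordinates missing at random | Superpolynomial |

*Table 1. Overview. The lower bounds in rows three and five use the assumptions of Section 3.*

In every hard instance the model is exactly right and the labels have unit noise. The collection rule is known and efficient. If the same inputs are drawn independently of the task, the problem becomes easy. So adaptivity alone causes the difficulty.

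## 2. Related Work

**Meta-learning priors.** PAC-Bayesian analyses bound the error of an exactly computed hyper-posterior or of a given approximation (Pentina & Lampert, 2014; Rothfuss et al., 2021; Riou et al., 2023). They assume i.i.d. data within tasks and do not bound the cost of finding a good hyper-posterior. For Bayesian optimization, Wang et al. (2018) estimate a GP prior from passive data, and Wang et al. (2024) pre-train one by gradient methods. For passive designs, linear covariance models have efficient moment estimators (Anderson, 1973), and conditions for successful local likelihood maximization are known (Zwiernik et al., 2017).

**Incomplete Gaussian data.** Fitting a Gaussian to data missing at random is a standard use of EM (Dempster et al., 1977). Bhattacharyya et al. (2025) give efficient algorithms for particular censoring mechanisms. Hardness is known for truncation to an unknown set (Diakonikolas et al., 2024) and for non-convex coarsening (Fotakis et al., 2021). There the likelihood is no longer Gaussian, whereas ours is the ordinary closed-form GP likelihood. We know of no earlier hardness result for this case. Robins & Ritov (1997) show that ignoring the design can fail statistically in nonparametric models. Our obstruction is computational and arises in a parametric model.

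**Techniques.** Embedding noisy parities in a distribution goes back to Kearns et al. (1994) and Mossel & Roch (2005). Our conversion of noisy bits into Gaussians is a simple relative of the rejection kernels of Brennan et al. (2018). The doubling construction resembles nested entanglement swapping (Briegel et al., 1998). Our algorithm uses linearization, as in Arora & Ge (2011). Hardness caused by the form of the output was first shown by Pitt & Valiant (1988).

## 3. Background: Meta-Learning with Adaptive Designs

**Preliminaries and notation.** Each task has weights $w\sim\mathcal N(0,\Sigma)$ in $\mathbb R^d$. The unknown covariance is shared across tasks and lies in $\mathcal K=\{\Sigma:0\preceq\Sigma\preceq\kappa I\}$, where $\kappa\ge1$. An input $x$ with $\|x\|\le1$ receives the label $y=x^\top w+\xi$, with fresh noise $\xi\sim\mathcal N(0,1)$. This is a GP with kernel $x^\top\Sigma x'$. If the inputs are basis vectors, it is a general centered GP on $d$ points.

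An *$r$-round design* selects at most $m$ inputs in batches $X_1,\dots,X_r$. Each batch depends on the earlier labels and on an independent random seed. The result is a dataset $S=(X_1,y_1,\dots,X_r,y_r)$ with law $\mathbb P_\Sigma$. With $X$ and $y$ denoting the stacked inputs and labels, the density of $S$ is a factor not involving $\Sigma$ times the *marginal likelihood*

$$Z(S,\Sigma)=\mathcal N\big(y;\,0,\ I+X\Sigma X^\top\big).\tag{1}$$

A meta-learner receives $n$ independent datasets and returns a *forecaster* $q$. This is any program that samples $y_k$ given $X_k$ and the earlier rounds, such as a GP posterior, a mixture of GP posteriors or a neural network. Running the design against $q$ gives a law $\mathbb P_q$, and we set

$$\operatorname{err}(q)=\operatorname{TV}(\mathbb P_\Sigma,\mathbb P_q).$$

We write $\operatorname{err}(\Sigma')$ when $q$ is the GP posterior under $\Sigma'$. The divergence $D_{KL}(\mathbb P_\Sigma\|\mathbb P_q)$ is the excess log-loss on a new task. Our algorithm controls this divergence, while our lower bounds hold even in total variation.

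Running time includes running the forecaster. As is customary in average-case reductions, we treat arithmetic and Gaussian sampling as exact.

**The hyper-posterior is indifferent to the design.** Let the hyper-prior $\mathcal P$ be uniform on $\mathcal K$, and let

$$\mathcal Q^*(\Sigma')\propto\mathcal P(\Sigma')\prod_{i=1}^nZ(S_i,\Sigma')^\alpha .$$

The PACOH for GPs uses $\alpha=1/(m+1)$. The standard argument for tempered posteriors (Zhang, 2006) gives the following bound.

**Proposition 1.** *For every design and every $\alpha\in(0,1/2]$,*

$$\mathbb E\,\mathbb E_{\Sigma'\sim\mathcal Q^*}\operatorname{err}(\Sigma')^2\le\frac{1+d^2\ln(3nm^2d\kappa^2)}{\alpha n}.$$

**Passive designs.** Let $r=1$, $V=I+X\Sigma X^\top$ and $V'=I+X\Sigma'X^\top$. Then $\mathbb E[yy^\top\mid X]=V$. The derivative of $\mathbb E\ln Z(S,\cdot)$ at $\Sigma'$ in the direction $\Sigma-\Sigma'$ is therefore

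$$\tfrac12\,\mathbb E\,\|V'^{-1/2}(V-V')V'^{-1/2}\|_F^2 .$$

So every stationary point of the population objective on $\mathcal K$ has zero error. For $r>1$, the identity $\mathbb E[yy^\top\mid X]=V$ fails.

**Hardness assumptions.** For signs $s\in\{\pm1\}^M$ and a tuple $a\in[M]^L$, let $\chi_s(a)=\prod_js_{a_j}$. A *noisy sample* is a pair $(a,b)$ with $b=\chi_s(a)$ with probability $3/4$ and $b=-\chi_s(a)$ otherwise. A *distinguisher* tells such samples from samples with uniformly random $b$, with constant advantage.

- The **XOR conjecture** takes $s$ uniform and $a$ uniform among tuples of distinct indices. It states that for all fixed $L\ge3$ and $\eta>0$, no polynomial-time distinguisher succeeds with $M^{L/2-\eta}$ samples (see Feige, 2002; Alekhnovich, 2003; Feldman et al., 2015).
- **Learning parity with noise (LPN)** in dimension $\ell$ concerns $(-1)^{\langle t,u\rangle}$ for a secret $t$ and uniform $u\in\{0,1\}^\ell$. Cutting $u$ into $L$ blocks puts it in the above form with $M=L2^{\ell/L}$, where $a_j$ records $j$ and the $j$-th block. The best known running time is $2^{O(\ell/\log\ell)}$ (Blum et al., 2003).

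## 4. The Complexity of Meta-Learning from Adaptive Data

This section states our results, and Appendix A proves them. We begin with the upper bound.

**Theorem 1.** *Let $\epsilon\in(0,1)$. Algorithm 1 uses $(2^rdm\kappa/\epsilon)^{O(2^r)}$ tasks and time. For every $\Sigma\in\mathcal K$ and every unknown $r$-round design, its forecaster satisfies $\mathbb E\,D_{KL}(\mathbb P_\Sigma\|\mathbb P_q)\le\epsilon^2$, and hence $\mathbb E\operatorname{err}(q)\le\epsilon$.*

The doubly exponential dependence on $r$ is necessary.

**Theorem 2.**

*(a) Assume the XOR conjecture, and fix $r\ge3$ and $\eta>0$. There are $r$-round designs with $\kappa=4^r$ and $m=O(\log^4d)$ for which no polynomial-time meta-learner with*

$$n\le d^{\,2^{r-2}-\eta}$$

*tasks attains $\mathbb E\operatorname{err}\le0.9$ for all $\Sigma\in\mathcal K$.*

*(b) Assume that LPN has no polynomial-time distinguisher. There are designs with $r\le\log_2d$ and $m,\kappa\le d$ for which no polynomial-time meta-learner attains $\mathbb E\operatorname{err}\le0.9$ for all $\Sigma\in\mathcal K$.*

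The proof stores each secret sign in a *link*, which is a pair of weights $(g,s_ag)$. Observing the difference between the end of one link and the start of another correlates their outer ends, with sign $s_as_{a'}$. The observation also shifts the means of the outer ends in proportion to the label. These shifts reveal $s_a$ and $s_{a'}$ separately, and a passive design cannot remove them.

An adaptive design makes the same observation on several copies. It then continues only with combinations of copies that are *orthogonal to the observed labels*. The shifts vanish and the correlation survives. Each round thus doubles the length of a link, until the data reveal only a noisy product of $2^{r-1}$ signs.

**Data missing at random.** The construction above needs linear combinations of weights. Our next result needs only coordinates. Entries of a vector are *missing at random* (MAR) if the probability of each pattern of missing entries depends only on the entries it leaves observed. A design that reads each coordinate of $w+\xi$ at most once is such a mechanism. One-round designs correspond to entries *missing completely at random* (MCAR).

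**Theorem 3.** *Assume either the XOR conjecture, or that LPN has no distinguisher running in time $2^{O(\sqrt\ell)}$. There are efficiently computable MAR mechanisms with the following property. No polynomial-time algorithm, given incomplete samples of $\mathcal N(0,V)$, attains $\mathbb E\operatorname{err}\le0.9$ for all $V\succeq I$ with diagonal entries at most $4$.*

For the same Gaussians, $\tilde O(d^2)$ samples suffice under MAR by Proposition 1, and polynomial time suffices under MCAR by Theorem 1. The error concerns only the law of the *observed* data, so identifiability plays no role. The proof replaces orthogonality by a sequence of ever weaker auxiliary measurements. With constant probability, these cancel an observed label to exponential precision.

**Returning a prior.** Algorithm 1 returns a forecaster that need not be the posterior of any GP. This freedom is needed as soon as there is any adaptivity.

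**Theorem 4.** *Unless $\mathrm{NP}=\mathrm{RP}$, no algorithm running in time $\operatorname{poly}(d,1/\epsilon)$ returns, with probability at least $1/4$, a matrix $\hat\Sigma\succeq0$ with $\operatorname{err}(\hat\Sigma)\le\epsilon$ on all instances with $r=2$, $m=3$ and $\kappa=2$.*

**Corollary 1.** *Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time method samples from the PACOH within total variation $1/2$, even on well-specified two-round data.*

Indeed, by Proposition 1 and Markov's inequality, polynomially many tasks give an exact sample error at most $\epsilon$ with probability $3/4$. An approximate sample then succeeds with probability $1/4$.

**Unconditional bounds.** A *statistical query* learner sees expectations of $[-1,1]$-valued functions of a dataset, each up to an adversarial error $\tau$. This is the usual model for moment methods and for EM or gradient steps based on averages over tasks.

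**Proposition 2.** *For designs with $r\le\log_2d$ and $m,\kappa\le d$, a statistical query learner that reaches error $1/20$ with probability $1/2$ needs $2^{\Omega(\sqrt{d/\log d})}$ queries or an equally large $1/\tau$. For the Gaussians of Theorem 3 under MAR, and a suitable error $d^{-O(1)}$, the corresponding bound is $d^{\Omega(\log d)}$.*

## 5. Meta-Learning with a Lifted Filter

**Setup.** Let $\mathcal F_k$ denote the history up to and including $X_k$. Given $\mathcal F_k$, we have $w\sim\mathcal N(u_k,\Sigma_k)$ and $y_k\sim\mathcal N(\mu_k,V_k)$, where $\mu_k=X_ku_k$ and $V_k=I+X_k\Sigma_kX_k^\top$. Starting from $u_1=0$ and $\Sigma_1=\Sigma$, the Kalman recursion is

$$\Sigma_{k+1}=\Sigma_k-\Sigma_kX_k^\top V_k^{-1}X_k\Sigma_k,\qquad u_{k+1}=u_k+\Sigma_kX_k^\top V_k^{-1}(y_k-\mu_k).\tag{2}$$

Because of the inverses, these are rational functions of $\Sigma$ of high degree. However, $\mu_k$ and $V_k$ are conditional moments of observed labels, so they can be learned before round $k+1$ is considered. Given estimates $\hat\mu_k,\hat V_k$ and a symbolic symmetric matrix $\Theta$, set $\tilde u_1=0$, $\tilde\Sigma_1=\Theta$ and

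$$\tilde\Sigma_{k+1}=\tilde\Sigma_k-\tilde\Sigma_kX_k^\top\hat V_k^{-1}X_k\tilde\Sigma_k,\qquad\tilde u_{k+1}=\tilde u_k+\tilde\Sigma_kX_k^\top\hat V_k^{-1}(y_k-\hat\mu_k).\tag{3}$$

The entries of $\tilde u_k$ and $\tilde\Sigma_k$ are *polynomials* in $\Theta$ of degree at most $2^{k-1}$. Their coefficients can be computed from the history. We replace each monomial by a free variable of absolute value at most $\kappa^{2^{k-1}}$. This gives linear functions $\tilde u_k[\theta]$ and $\tilde\Sigma_k[\theta]$ on a box.

**Algorithm.** Let $W=2^rdm\kappa/\epsilon$. By decreasing $\epsilon$, we may assume that $W$ exceeds a large absolute constant. Each regression below runs averaged projected stochastic gradient descent (SGD) over the box, on $n_0=W^{O(2^r)}$ fresh tasks.

> **Algorithm 1 (lifted filter).** For $k=1,\dots,r$:
>
> 1. Fit $\theta$ to minimize $\mathbb E\|y_k-X_k\tilde u_k[\theta]\|^2$.
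> 2. Define $\hat\mu_k$ as the projection of $X_k\tilde u_k[\theta]$ onto the ball of radius $W^2$.
> 3. Fit $\theta'$ to minimize $\mathbb E\|(y_k-\hat\mu_k)(y_k-\hat\mu_k)^\top-I-X_k\tilde\Sigma_k[\theta']X_k^\top\|_F^2$.
> 4. Define $\hat V_k$ as the Frobenius projection of $I+X_k\tilde\Sigma_k[\theta']X_k^\top$ onto $\{V\succeq I\}$.
>
> **Output:** the forecaster that predicts $\mathcal N(\hat\mu_k,\hat V_k)$ in round $k$.

For $r=1$ this is moment matching, and running step 3 over $\mathcal K$ returns a prior.

## 6. Conclusion

An ignorable design leaves the marginal likelihood and its statistical guarantee unchanged, but it can make learning intractable. For Gaussian priors, the exponent of the running time grows as $2^r$ with the number of adaptive rounds. Superpolynomial hardness also holds for Gaussians with data missing at random.

Our lower bounds concern worst-case designs and, apart from Proposition 2, rest on complexity assumptions. They do not show that the logs of a particular method such as GP-UCB are hard. They do show that an efficiency guarantee for such logs must use more than ignorability.

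## Appendix A. Proofs and Derivations

Throughout, $c$ and $C$ denote positive absolute constants.

### A.1 Proof of Proposition 1

By (1), $\Lambda(S,\Sigma')=Z(S,\Sigma')/Z(S,\Sigma)$ is the likelihood ratio between $\mathbb P_{\Sigma'}$ and $\mathbb P_\Sigma$. The inequalities of Jensen and Le Cam give

$$\mathbb E\Lambda^\alpha\le(\mathbb E\sqrt\Lambda)^{2\alpha}\le e^{-\alpha\operatorname{err}(\Sigma')^2}.$$

Change of measure then yields

$$\alpha n\,\mathbb E\,\mathbb E_{\mathcal Q^*}\operatorname{err}^2\le\mathbb E\Big[-\alpha\,\mathbb E_{\mathcal Q^*}\sum_i\ln\Lambda(S_i,\Sigma')+D_{KL}(\mathcal Q^*\|\mathcal P)\Big].$$

Since $\mathcal Q^*$ minimizes the bracket, we may replace it there by the uniform law on $(1-\delta)\Sigma+\delta\mathcal K$. This law has divergence at most $d^2\ln(1/\delta)$ from $\mathcal P$. On its support $\|X(\Sigma'-\Sigma)X^\top\|\le m\delta\kappa$, so $|\ln\Lambda|\le\frac12m\delta\kappa(m+\|y\|^2)$. Finally, $\mathbb E\|y\|^2\le4md\kappa$. Taking $\delta=1/(3nm^2d\kappa^2)$ proves the claim. ∎

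### A.2 Proof of Theorem 1

Write $K_k$ for a quantity bounded by $W^{C2^k}$. Since the exponents form a geometric series, $\prod_{j\le k}K_j$ is again of this form.

Let $|\cdot|_2$ be the root mean square of the Euclidean or Frobenius norm, taken over the training tasks and a fresh task. Set

$$e_k=\sum_{j\le k}\big(|\hat\mu_j-\mu_j|_2+|\hat V_j-V_j|_2\big),\qquad\zeta=n_0^{-1/4}+e^{-W^2}.$$

**Step 1 (The regressions).** Let $B_k\ge1$ bound the sum of absolute coefficients in any entry of $\tilde\Sigma_k$. Since $\hat V_k\succeq I$, we can take $B_1=d$ and $B_{k+1}=2m^2B_k^2$. Hence $B_k\le K_k$. The corresponding sum for $\tilde u_k$ is at most $K_k(1+\|y\|)$. The number of monomials and the diameter of the box are also at most $K_k$.

The stochastic gradients therefore have norm at most $K_k(1+\|y\|^2)$. Their second moment is at most $K_k$, because $\|y\|\le\sqrt m\|w\|+\|\xi\|$.

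For a convex problem with diameter $D$ and gradient second moment $G^2$, averaged projected SGD has expected excess risk at most $DG/\sqrt{n_0}$ (Nemirovski et al., 2009). Both losses are squared errors of $\mathcal F_k$-measurable predictions. Thus, if $Y$ is the conditional mean of the regression target given $\mathcal F_k$,

$$|\text{fit}-Y|_2\le|\text{prediction at }\Theta=\Sigma\;-\;Y|_2+K_k\zeta.\tag{4}$$

**Step 2 (The true covariance is a good comparator).** Evaluate (3) at $\Theta=\Sigma$, so that $\|\tilde\Sigma_j\|\le K_j$. Let $\Delta_j=\|\tilde\Sigma_j-\Sigma_j\|_F+\|\hat V_j-V_j\|_F$. Subtract (2) from (3) and use $\|\hat V_j^{-1}-V_j^{-1}\|\le\|\hat V_j-V_j\|_F$ to get

$$\|\tilde\Sigma_{j+1}-\Sigma_{j+1}\|_F\le K_j\Delta_j,$$

$$\|\tilde u_{j+1}-u_{j+1}\|\le\|\tilde u_j-u_j\|+K_j\|\hat\mu_j-\mu_j\|+K_j\Delta_j\|y_j-\mu_j\|.$$

Given the training tasks, $\Delta_j$ is $\mathcal F_j$-measurable, and $\mathbb E[\|y_j-\mu_j\|^2\mid\mathcal F_j]\le m(1+\kappa)$. Unrolling the two recursions gives

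$$|\tilde\Sigma_k-\Sigma_k|_2+|\tilde u_k-u_k|_2\le K_ke_{k-1}.\tag{5}$$

**Step 3 (Propagating the error).** We have $\|\mu_k\|\le\sqrt m\,\|\mathbb E[w\mid\mathcal F_k]\|$. By Jensen's inequality,

$$\mathbb Ee^{\|\mu_k\|^2/(4W)}\le\mathbb Ee^{\|w\|^2/(4d\kappa)}\le\sqrt2.$$

For large $W$, the variable $\omega=\|\mu_k\|^2\,\mathbf 1\{\|\mu_k\|>W^2\}$ therefore satisfies $|\omega|_2\le e^{-W^2}$. The projection in step 2 of the algorithm increases the distance to $\mu_k$ by at most $\omega$. Together with (4) and (5), this gives

$$|\hat\mu_k-\mu_k|_2\le K_k(e_{k-1}+\zeta).$$

The target of the second regression has conditional mean $V_k-I+(\hat\mu_k-\mu_k)(\hat\mu_k-\mu_k)^\top$. The last term has norm at most $2W^2\|\hat\mu_k-\mu_k\|+4\omega$. The projection in step 4 cannot increase the distance to $V_k$. So (4) and (5) also give $|\hat V_k-V_k|_2\le K_k(e_{k-1}+\zeta)$.

It follows that $e_k\le K_k(e_{k-1}+\ze0)$ with $\ze0$ read as $\zeta$, and hence $e_r\le K_r\zeta$. Since $2^r\le W$ and $1/\epsilon\le W$, this is at most $\epsilon$ for $n_0=W^{O(2^r)}$.

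For $V,\hat V\succeq I$ we have

$$D_{KL}\big(\mathcal N(\mu,V)\,\|\,\mathcal N(\hat\mu,\hat V)\big)\le\tfrac12\|\mu-\hat\mu\|^2+\tfrac12\|V-\hat V\|_F^2 .$$

The chain rule gives $\mathbb E\,D_{KL}(\mathbb P_\Sigma\|\mathbb P_q)\le e_r^2/2$. Pinsker's inequality finishes the proof. ∎

### A.3 A Reduction from Noisy Parities

A *gadget* consists of efficiently computable covariances $\Sigma_s$ for $s\in\{\pm1\}^M$ and designs $\pi_a$ for $a\in[M]^L$. A run either aborts or ends with a distinguished label $y$, the *readout*. In the latter case, $a$ can be read off the inputs.

Let $f$ be the readout without its noise. Let $\mu$ be the conditional mean of $y$ given all other data, computed under the all-plus signs $s=\mathbf 1$. In an aborted run, set $y=f=\mu=0$. The gadget has parameters $(\delta,\lambda,\rho)$, with $\lambda\le1$ and $\delta\le\rho/8$, if the following hold for all $s$ and $a$.

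- **(G1)** A run under $\Sigma_s$ is within total variation $\delta$ of the *reference law*. This law runs the design under $\Sigma_{\mathbf 1}$ and multiplies the readout by $\chi_s(a)$.
- **(G2)** Under $\Sigma_{\mathbf 1}$, $\mathbb E\exp(f^2/(4\lambda^2))\le2$.
- **(G3)** Under $\Sigma_{\mathbf 1}$, $\mathbb E\operatorname{sign}(\mu y)\ge\rho$.

A task consists of $N=\lceil600/\rho^2\rceil$ copies of the gadget, run in parallel on independent blocks of weights with independent tuples $a$.

**Lemma 1.** *Suppose that a meta-learner attains $\mathbb E\operatorname{err}\le0.9$ from $n$ such tasks, for every $s$. Then, with polynomial overhead, $(n+1)N$ noisy samples can be distinguished from random with advantage at least $0.08-nN(\delta+6e^{-1/(16\lambda)})$.*

*Proof.* **Step 1 (Simulating tasks).** Given a sample $(a,b)$, run $\pi_a$ under $\Sigma_{\mathbf 1}$. If there is a readout, it has conditional law $\mathcal N(\mu,v)$ with $v\ge1$. Given $|y|$, its sign has mean $t=\tanh(\mu|y|/v)$. Under the reference law this mean is $\chi_s(a)t$.

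If $|t|\le1/2$, redraw the sign with mean $2bt$. Since $\mathbb E[b\mid a]=\chi_s(a)/2$, this reproduces the reference law exactly.

If $|t|>1/2$, then $|\mu y|>1/2$. This requires $|\mu|>\sqrt\lambda/2$, or $|f|>1/(2\sqrt\lambda)$, or readout noise above $1/(2\sqrt\lambda)$ in absolute value. By (G2), Jensen's inequality and the Gaussian tail bound, each event has probability at most $2e^{-1/(16\lambda)}$. Thus $n$ tasks are simulated within total variation $nN(\delta+6e^{-1/(16\lambda)})$.

**Step 2 (Testing).** Train the meta-learner on the simulated tasks. Take $N$ fresh samples $(a_i,b_i)$ and run the designs $\pi_{a_i}$ against its forecaster. Accept if

$$\sum_ib_i\operatorname{sign}(\mu_iy_i)\ge N\rho/4.$$

If the $b_i$ are uniform, Hoeffding's inequality bounds the acceptance probability by $0.01$.

Now let the samples be noisy parities, and first replace the forecaster by the true law. The summands are independent. By (G1) and (G3), their mean is at least $\rho/2-\delta\ge3\rho/8$. The test then accepts with probability at least $1-e^{-N\rho^2/128}\ge0.99$.

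Only completed copies contribute to the sum, and their tuples are visible in the dataset. So for fixed $s$, the conditional acceptance probability is a function of the dataset. Using the forecaster therefore lowers the acceptance probability by at most its error. ∎

### A.4 Proof of Theorem 2

**Step 1 (Links).** Let $L=2^{r-1}$. For $j\in[L]$ and $i\in[M]$, draw independent vectors $g_{j,i}\sim\mathcal N(0,2L^2I_r)$. Let $w$ list all vectors $g_{j,i}$ and $s_ig_{j,i}$. It has dimension $2rLM$, and $\|\Sigma_s\|=4L^2=4^r$.

Before round $k$, partition $[L]$ into consecutive blocks $B$ of length $2^{k-1}$, and let $\chi_B=\prod_{j\in B}s_{a_j}$. For each block, the design maintains matrices $F_B$ and $H_B$ with $r-k+1$ orthonormal rows each. They are supported on the weights of that block.

The invariant is as follows. Given the history, the pairs $(F_Bw,H_Bw)$ are independent *centered* Gaussians with covariance

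$$\begin{pmatrix}v_k&\chi_Bc_k\\ \chi_Bc_k&v_k\end{pmatrix}\otimes I .$$

Initially, $F_{\{j\}}w=g_{j,a_j}$ and $H_{\{j\}}w=s_{a_j}g_{j,a_j}$, so $v_1=c_1=2L^2$.

**Step 2 (Doubling).** In round $k<r$, consider adjacent blocks $B,B'$ that merge at the next level. Query the rows of $(H_B-F_{B'})/\sqrt2$, which are unit vectors. The label vector $z$ has law $\mathcal N(0,(v_k+1)I)$, whatever $s$ is. Moreover,

$$\operatorname{Cov}(F_Bw,z)=\frac{\chi_Bc_k}{\sqrt2}I,\qquad\operatorname{Cov}(H_{B'}w,z)=-\frac{\chi_{B'}c_k}{\sqrt2}I.$$

Given $z$, the means of $F_Bw$ and $H_{B'}w$ are therefore multiples of $z$. Their covariance has the required form, with sign $\chi_B\chi_{B'}$ and

$$c_{k+1}=\frac{c_k^2}{2(v_k+1)},\qquad v_{k+1}=v_k-c_{k+1}.$$

Let $O$ have orthonormal rows spanning $z^\perp$. Setting $F_{B\cup B'}=OF_B$ and $H_{B\cup B'}=OH_{B'}$ removes the means and restores the invariant.

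**Step 3 (The signal survives).** Let $t_k=v_k+1-c_k$, so that $t_1=1$. Then

$$2c_{k+1}=\frac{c_k^2}{c_k+t_k}\ge c_k-t_k,\qquad t_{k+1}=c_k+t_k-2c_{k+1}\le2t_k.$$

Hence $t_k\le2^{k-1}$ and $2^kc_{k+1}\ge2^{k-1}c_k-4^{k-1}$. Summing gives $Lc_r\ge2L^2-L^2/3$. Thus $c_r\ge L\ge t_r$, which implies $c_r/(v_r+1)\ge1/2$.

In round $r$, one block remains, with single rows $F$ and $H$. Query $F$ and, as the readout, $\lambda H/\sqrt{v_r}$. The latter has norm at most one, since $v_r\ge c_r\ge1$. Given the earlier rounds, these two labels are centered Gaussians. Their variances do not depend on $s$, and their correlation is $\chi_s(a)$ times

$$\frac{\lambda c_r}{\sqrt{v_r(v_r+1)(1+\lambda^2)}}\ge\frac\lambda3 .$$

So (G1) holds with $\delta=0$. Condition (G2) holds because $f\sim\mathcal N(0,\lambda^2)$. Condition (G3) holds with $\rho=\lambda/5\le\frac2\pi\arcsin(\lambda/3)$. The gadget makes at most $rL+2$ queries.

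**Step 4 (Parameters).** For (a), take $\lambda=1/\ln^2M$. Then $N$ and $m$ are $O(\log^4M)$, and $d=O(M\log^4M)$. If $n\le d^{L/2-\eta}$, Lemma 1 gives a polynomial-time distinguisher with at most $M^{L/2-\eta/2}$ samples and advantage $0.08-o(1)$. This contradicts the XOR conjecture.

For (b), pad $\ell$ to a power of two, and take $L=\ell$, $M=2L$ and $\lambda=1/L$. Then $d=4rL^2N$ is polynomial in $\ell$, and the stated bounds on $r,m,\kappa$ hold. Lemma 1 turns a polynomial-time meta-learner into a polynomial-time distinguisher for LPN. ∎

### A.5 Proof of Theorem 3

**Step 1 (The Gaussian vector).** Fix a precision $p\ge3L+1$ and let $T=\lceil Cp\rceil$. Let $g_{j,i}$ for $j\in[L]$, $i\in[M]$ and $h_j$ for $1\le j<L$ be independent standard Gaussians. The vector $w$ has four kinds of entries:

- *starts* $-g_{1,i}$;
- *joints* $s_ig_{j,i}-g_{j+1,i'}+h_j$;
- *readouts* $\lambda s_ig_{L,i}$;
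- *probes*, namely $T$ copies of $2^{-k}h_j$ for each $0\le k\le p+C$.

There are $O(LM^2+Lp^2)$ entries. After adding unit noise, the covariance is at least $I$ and its diagonal entries are at most $4$.

**Step 2 (The mechanism).** For $j=1,\dots,L-1$, read the joint with indices $(j,a_j,a_{j+1})$, and call its label $y_j$. Then read probes $z_t=\gamma_th_j+\xi_t$, keeping track of

$$J=1+\sum_t\gamma_t^2,\qquad D=\sum_t\gamma_tz_t-Jy_j .$$

Continue while $2^{-p}<|D|\le c_1$ and fewer than $T$ probes have been read. The next $\gamma$ is the power of two in $(c_0|D|/2,\,c_0|D|]$. The small constants $c_0,c_1$ are chosen below.

If probing ends with $|D|>2^{-p}$, abort. If all joints succeed, read the start with index $a_1$ and then the readout with index $a_L$. No entry is read twice, and every decision uses only entries already read. So the mechanism is MAR.

**Step 3 (A run completes with probability at least $c^L$).** Write $g_j=g_{j,a_j}$. Condition on values with all $|g_j|,|h_j|\le1$, an event of probability at least $c^L$. Each joint then has $|y_j|\le c_1/16$ with probability at least $c$. Condition on this as well.

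Initially $D=-y_j$, and a probe changes it to $D'=D+\gamma\xi+\gamma^2(h_j-y_j)$. Since $\mathbb E|1+x\xi|^{1/2}=1-x^2/8+O(x^4)$, we can fix $c_0$ so that this expectation is at most $1-x^2/16$ for $0\le x\le c_0$. Subadditivity of the square root gives, for small enough $c_1$,

$$\mathbb E|D'|^{1/2}\le\Big(1-\frac{c_0^2}{64}+\sqrt{2c_0^2c_1}\Big)|D|^{1/2}\le\Big(1-\frac{c_0^2}{128}\Big)|D|^{1/2}.$$

By the maximal inequality for nonnegative supermartingales, $|D|$ ever exceeds $c_1$ with probability at most $1/4$. The probability that it stays in $(2^{-p},c_1]$ through all $T$ probes is at most $2^{p/2}(1-c_0^2/128)^T\le1/4$. So each joint succeeds with constant conditional probability.

**Step 4 (Only the product of the signs is visible).** By (1), we may compare densities as if the list of observed entries had been fixed in advance. For a fixed list, define

$$R_j=y_j-\frac1J\sum_t\gamma_tz_t=-\frac DJ,$$

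using the final values of $D$ and $J$ at joint $j$. Then $R_j$ is $s_{a_j}g_j-g_{j+1}$ plus independent Gaussian noise of variance $1+1/J$. Let $R_0$ and $R_L$ be the start and readout labels, if they are present.

The vector $R$ is independent of the probes, whose density does not involve $s$. Its covariance $U_s\succeq I$ is tridiagonal with diagonal entries at most $4$. The entry between $j-1$ and $j$ is $-s_{a_j}$, multiplied by $\lambda$ when $j=L$. Hence

$$U_s=\Gamma U_{\mathbf 1}\Gamma,\qquad\Gamma=\operatorname{diag}(\Gamma_j),\qquad\Gamma_j=\prod_{i\le j}s_{a_i}.$$

So the density under $s$ at $R$ is the density under $\mathbf 1$ at $\Gamma R$.

The reference density at $R$ is the density under $\mathbf 1$ at a vector $R'$. For a completed run, $R'$ is $R$ with its last entry multiplied by $\Gamma_L=\chi_s(a)$. For a run aborted at joint $j$, we take $R'=\Gamma_jR$, which is allowed because the density is even.

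In both cases, $R'$ and $\Gamma R$ differ only at successful joints, where $|R_i|\le2^{-p}$. The log-ratio of the two densities is therefore at most

$$\tfrac12\|\Gamma R-R'\|\,\|\Gamma R+R'\|\le2\sqrt L\,2^{-p}\|R\|$$

in absolute value. Since $|R_j|\le|y_j|+\sum_t(|h_j|+|\xi_t|)$, we have $\mathbb E\|R\|\le CLT$. Total variation is at most the expected absolute log-ratio. Thus (G1) holds with $\delta=CL^{3/2}p\,2^{-p}$.

**Step 5 (The signal).** Condition (G2) holds because $|f|\le\lambda|g_L|$.

For (G3), work under $\Sigma_{\mathbf 1}$ and suppose that all joints succeed. The label $R_0$ is conditionally Gaussian with variance at least one, so $|R_0|\ge1$ with probability at least $0.3$.

Let $U$ be the block of $U_{\mathbf 1}$ for $R_0,\dots,R_{L-1}$. Then $\mu$ is $-\lambda$ times the last entry of $U^{-1}(R_0,\dots,R_{L-1})^\top$. The corner entry of $U^{-1}$ is $1/\det U$, which is at least $4^{-L}$ by Hadamard's inequality. All entries of $U^{-1}$ have absolute value at most one. When $|R_0|\ge1$, it follows that

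$$|\mu|\ge\lambda(4^{-L}-L2^{-p})\ge\lambda4^{-L}/2.$$

The readout has conditional variance at most $2$. So the conditional mean of $\operatorname{sign}(\mu y)$ is always at least $c\min(1,|\mu|)$. With Step 3, this gives (G3) with $\rho=\lambda c^L$.

**Step 6 (Parameters).** Suppose that an algorithm succeeds in time $d^{\beta}$.

Under the XOR conjecture, fix $L>4\beta+4$ and take $p=1/\lambda=\lceil\ln^2M\rceil$. Then $d=\tilde O(M^2)$, and Lemma 1 gives a polynomial-time distinguisher with $M^{2\beta+1}\le M^{L/2-1}$ samples.

For LPN, pad to $\ell=L^2$ and take $M=L2^L$ and $p=1/\lambda=L^3$. Then $N$ and $d$ are $2^{O(L)}$, and Lemma 1 gives a distinguisher running in time $2^{O(\sqrt\ell)}$.

In both cases $\delta\le\rho/8$ eventually, and the simulation error tends to zero. This contradicts the respective assumption. ∎

### A.6 Proof of Theorem 4

Given triples of distinct indices in $[M]$, it is NP-complete to decide whether some $s\in\{\pm1\}^M$ satisfies $s_i+s_j+s_k=-1$ on every triple. This is positive one-in-three satisfiability (Schaefer, 1978).

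For a solution $s$, let $w$ list independent vectors $g_i\sim\mathcal N(0,I_2)$ and their signed copies $g_i'=s_ig_i$. Then $\kappa=2$. The design picks uniformly among the following $K$ experiments, which are identified by their first-round inputs.

1. For each $i$: observe $g_i$, with labels $z$. In round two, observe $u^\top g_i'$, where $u$ is $z/\|z\|$ rotated by a right angle.
2. For each $i$: observe $g_i'$.
3. For each $i\ne j$: observe $g_{i1}$ and $g'_{j1}$.
4. For each triple: observe $\sum g_{i1}/\sqrt3$ and $\sum g'_{i1}/\sqrt3$, with sums over the triple.

In experiment 1, $z\sim\mathcal N(0,2I)$ and the last label is an independent $\mathcal N(0,3/2)$. Experiments 2 and 3 give $\mathcal N(0,2I)$. Experiment 4 gives variances $2$ and covariance $-1/3$. These laws are the same for all solutions, so we can generate tasks without knowing one.

Suppose that $\operatorname{err}(\hat\Sigma)\le\epsilon_0/K$. Then every experiment is matched within total variation $\epsilon_0$. Let $C_i$ be the covariance between $g_i'$ and $g_i$ under $\hat\Sigma$. We claim that the distance from $C_i$ to $\{I,-I\}$ tends to zero with $\epsilon_0$, uniformly over instances.

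Otherwise, take a sequence of counterexamples and restrict each to the four weights $(g_i,g_i')$. Experiments 1 and 2 force both diagonal blocks to converge to $I$. Positive semidefiniteness then bounds $C_i$, so a subsequence converges to some $C_*$. In the limit, experiment 1 is matched exactly. The conditional mean of its last label gives $u^\top C_*z=0$ for almost all $z$, so $C_*=xI$ for a scalar $x$. The conditional variance gives $2-x^2/2=3/2$, so $x=\pm1$. This is a contradiction.

Using experiments 3 and 4 as well, we can fix an absolute constant $\epsilon_0$ for which the following hold under $\hat\Sigma$, each up to an error of $1/20$:

- $\operatorname{Cov}(g_{i1},g'_{i1})$ equals some $\hat s_i\in\{\pm1\}$;
- $\operatorname{Cov}(g_{i1},g'_{j1})=0$ for $i\ne j$;
- the nine such covariances within a triple sum to $-1$.

Then $|\hat s_i+\hat s_j+\hat s_k+1|\le1/2$ on every triple, so $\hat s$ is a solution. We run the learner for its allotted time with $\epsilon=\epsilon_0/K$ and check $\hat s$. This decides satisfiability with one-sided error. ∎

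### A.7 Proof of Proposition 2

We use the orthogonality argument for parities (Kearns, 1998). Take one gadget per task, with the LPN indexing, so that $\chi_s(a)=(-1)^{\langle t,u\rangle}$. Let the learner make at most $2^{\ell/4}$ queries with $\tau=2^{-\ell/4}$, and suppose that $\delta\le\tau/4$. Fix its internal randomness.

Answer every query using the law under $\Sigma_{\mathbf 1}$ with the readout multiplied by a uniform sign. The answer differs from the expectation under the reference law for $t$ by the $t$-th Fourier coefficient of a function of $u$ bounded by one. By Parseval's identity and (G1), it is invalid for at most $4/\tau^2$ secrets. So the learner returns one and the same forecaster for all but a $4\cdot2^{-\ell/4}$ fraction of the secrets.

Error at most $\rho/4$ forces $\mathbb E[\chi_s(a)\operatorname{sign}(\mu y)]\ge\rho/4$ under that forecaster. By Parseval's identity again, this holds for at most $16/\rho^2$ secrets.

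For the first claim, use the gadget of Section A.4 with $\ell=L$ and $\lambda=1$. Then $d=4rL^2$ and $\rho=1/5$. For the second, use the gadget of Section A.5 with $\ell=L^2$, $p=L^3$ and $\lambda=1$. Then $d=2^{\Theta(L)}$ and $\rho=d^{-O(1)}$. In both cases the learner succeeds on a vanishing fraction of the secrets. ∎
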